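\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short convergence proof for linesearch-based generalized conditional gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized conditional gradient methods minimize the sum of a differentiable function and a convex function by linearizing only the former.
Yagishita proved that a nonmonotone version and a parameter-free version converge subsequentially when the gradient is merely continuous.
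This paper derives both theorems from one short argument, with no case analysis of the stepsizes or of the Lipschitz estimates.
The argument also gives more for the parameter-free version: all of its accumulation points are stationary, and no level set has to be bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with minimizing $f+g$, where $f$ is continuously differentiable and $g$ is convex.
The generalized conditional gradient method of \citet{mine1981}, which descends from the Frank--Wolfe method \citep{frank1956}, obtains a search direction by minimizing $g$ plus a linearization of $f$.
Its stepsize is often found by backtracking.
For example, \citet{kunisch2024} use an Armijo rule, while the parameter-free method of \citet{ito2023} carries a Lipschitz estimate $L_k$ from one iteration to the next and adapts to the H\"older exponent of $\nabla f$.

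Several analyses dispense with Lipschitz or H\"older continuity of $\nabla f$.
\citet[Section 2.2]{bertsekas1999} treats the Armijo rule over a compact convex set.
\citet{malitsky2019} cover composite problems over such a set when $\nabla f$ is uniformly continuous.
The closest work is that of \citet{yagishita2025}, who allows $\dom g$ to be unbounded and proves two theorems.
With the nonmonotone linesearch of \citet{zhang2004}, every accumulation point is stationary \citep[Theorem 3.1]{yagishita2025}.
For the parameter-free method, if the initial level set is bounded, then some accumulation point is stationary and the best Frank--Wolfe gap tends to zero \citep[Theorem 3.2]{yagishita2025}.

The proofs in \citep{yagishita2025} look for a subsequence of iterations at which a trial step was rejected, and pass to the limit in the violated test.
This is awkward for the parameter-free method, where a step can be short only because $L_k$ grew much earlier.
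The second theorem therefore takes four cases, a sequence of record values of $L_k$, and nested subsequences.
We are not aware of another proof of it.

We prove both theorems at once (Theorem \ref{thm:main}) by showing instead that rejections must stop.
If the gap stayed away from zero near an accumulation point, the iterates would remain near that point and the stepsizes would tend to zero.
Short steps pass the test there, so backtracking would cease.
Without backtracking, however, both methods end up taking unit steps.

This pattern of reasoning comes from the classical convergence theory of trust-region methods \citep{powell1975,more1983}.
Trapping the iterates by bounding their path length by the decrease in the objective is also a known device \citep{eisenstat1994,absil2005}, and backtracking with memorized stepsizes for unconstrained $C^1$ problems is studied by \citet{noll2013}.
Our contribution is to observe that this reasoning replaces both proofs in \citep{yagishita2025} and strengthens the second theorem.

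Section \ref{sec:notation} fixes the setting.
Section \ref{sec:convergence} contains the proof, which invokes no result from the papers above, and Section \ref{sec:conclusion} closes with brief comments.

\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $\mathbb{E}$ is a finite-dimensional real inner product space, and the problem is
\begin{equation}\label{eq:problem}
    \underset{x\in\mathbb{E}}{\mbox{minimize}}\quad F(x):=f(x)+g(x).
\end{equation}
The assumptions are exactly those of \citep{yagishita2025}.
The function $g:\mathbb{E}\to(-\infty,\infty]$ is proper, closed, convex, and supercoercive, the last meaning that $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
The function $f:\mathbb{E}\to(-\infty,\infty]$ is lower semicontinuous, and it is continuously differentiable on $\dom g:=\{x\mid g(x)<\infty\}$.
Finally, $\inf F>-\infty$.
A point $x\in\dom g$ is \emph{stationary} if $-\nabla f(x)\in\partial g(x)$.

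For $x\in\dom g$, the subproblem
\begin{equation}\label{eq:sub}
    \underset{v\in\mathbb{E}}{\mbox{minimize}}\quad \ip{\nabla f(x)}{v}+g(v)
\end{equation}
has a proper, closed, and coercive objective, and hence a solution $v\in\dom g$.
For any solution $v$, we call $d=v-x$ a \emph{direction at $x$}.
The Frank--Wolfe gap is
\begin{equation}\label{eq:gap}
    G(x):=\max_{y\in\dom g}\{\ip{\nabla f(x)}{x-y}+g(x)-g(y)\}=-\ip{\nabla f(x)}{d}+g(x)-g(v)\ge0.
\end{equation}
By the definition of $\partial g$, the gap vanishes exactly at the stationary points.

\section{Subsequential convergence results}\label{sec:convergence}
We treat the following two methods together.
Each stops if $G(x^k)=0$, since $x^k$ is then stationary.

\begin{algorithm}[H]
\caption{Nonmonotone method \citep{yagishita2025}}\label{alg:nm}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $\beta,\sigma\in(0,1)$, and $p\in(0,1]$. Put $F_0=F(x^0)$.
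\FOR{$k=0,1,2,\ldots$}
\STATE Take a direction $d^k$ at $x^k$.
\STATE Try $t=\beta^i$ for $i=0,1,2,\ldots$ until
\[
    F(x^k+td^k)\le F_k-\sigma tG(x^k).
\]
\STATE Put $t_k=t$ and $x^{k+1}=x^k+t_kd^k$.
\STATE Pick $p_{k+1}\in[p,1]$ and put $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Parameter-free method \citep{ito2023}}\label{alg:pf}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$ and $L_{-1}>0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Take a direction $d^k$ at $x^k$.
\STATE Try $L=2^{i-1}L_{k-1}$ and $t=\min\{1,G(x^k)/(2L\|d^k\|^2)\}$ for $i=0,1,2,\ldots$ until
\[
    F(x^k+td^k)\le F(x^k)-\tfrac12tG(x^k)+\tfrac12Lt^2\|d^k\|^2.
\]
\STATE Put $L_k=L$, $t_k=t$, and $x^{k+1}=x^k+t_kd^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For Algorithm \ref{alg:pf}, we set $\beta=\sigma=1/2$ and $F_k=F(x^k)$.
Then, within one iteration of either method, each trial stepsize is at least $\beta$ times the preceding one.

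We begin with the usual estimate behind Armijo-type rules (cf.\ \citep{bertsekas1999,yagishita2025}), stated uniformly near a point.

\begin{lemma}\label{lem:armijo}
Let $x^*\in\dom g$ and $\varepsilon>0$.
There exist $D>0$ and $\delta\in(0,1]$ such that, whenever $x\in\dom g$, $\|x-x^*\|\le\delta$, and $G(x)\ge\varepsilon$, every direction $d$ at $x$ satisfies $\|d\|\le D$ and
\begin{equation}\label{eq:armijo}
    F(x+td)\le F(x)-\sigma tG(x)
\end{equation}
for all $t\in[0,\delta]$.
\end{lemma}

\begin{proof}
For $x\in\dom g$ near $x^*$, we have $\|\nabla f(x)\|\le M$ with a constant $M$.
Comparing $v=x+d$ with $x^*$ in \eqref{eq:sub} gives $g(v)\le g(x^*)+M\|v-x^*\|$.
By supercoercivity, this confines $v$ to a fixed bounded set, so $\|d\|\le D$ with a constant $D$.

For $t\in[0,1]$, the mean-value theorem, the convexity of $g$, and \eqref{eq:gap} give a point $\xi\in[x,x+td]\subset\dom g$ with
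\[
    F(x+td)-F(x)\le t\ip{\nabla f(\xi)}{d}+t\bigl(g(v)-g(x)\bigr)=-tG(x)+t\ip{\nabla f(\xi)-\nabla f(x)}{d}.
\]
If $\|x-x^*\|\le\delta$ and $t\le\delta$, then $x$ and $\xi$ lie within $(1+D)\delta$ of $x^*$.
Since $\nabla f$ is continuous at $x^*$, a small enough $\delta$ makes the last inner product at most $(1-\sigma)\varepsilon\le(1-\sigma)G(x)$.
\end{proof}

Next come two standard consequences of the acceptance tests (cf.\ \citep{zhang2004,ito2023,yagishita2025}).

\begin{proposition}\label{prop:basic}
Both algorithms have the following properties:
\begin{enumerate}[(i)]
    \item $F(x^k)\le F(x^0)$ for all $k$, and $\sum_k t_kG(x^k)<\infty$;
    \item a trial stepsize $t$ passes the test at iteration $k$ if it satisfies \eqref{eq:armijo} with $x=x^k$ and $d=d^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every completed iteration satisfies
\begin{equation}\label{eq:descent}
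    F(x^{k+1})\le F_{k+1}\le F_k-c\,t_kG(x^k)
\end{equation}
with a constant $c>0$.
In Algorithm \ref{alg:nm}, take $c=p\sigma$: the test gives $F(x^{k+1})\le F_k-\sigma t_kG(x^k)$, and $F_{k+1}$ averages $F(x^{k+1})$ and $F_k$ with weight at least $p$ on the former.
In Algorithm \ref{alg:pf}, take $c=1/4$ and insert $L_kt_k\|d^k\|^2\le G(x^k)/2$ into the test.
Thus $\inf F\le F(x^k)\le F_k\le F(x^0)$, and summing \eqref{eq:descent} gives (i).
The right-hand side of either test is at least $F(x^k)-\sigma tG(x^k)$, which gives (ii).
\end{proof}

In particular, both linesearches are finite.
Indeed, if $G(x^k)>0$, then $d^k\ne0$ and the trial stepsizes tend to zero, so one of them passes by (ii) and Lemma \ref{lem:armijo} with $x^*=x^k$ and $\varepsilon=G(x^k)$.
From now on, $\{x^k\}$ is an infinite sequence generated by either algorithm.

\begin{theorem}\label{thm:main}
Every accumulation point $x^*$ of $\{x^k\}$ is a stationary point of \eqref{eq:problem}, and
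\begin{equation}\label{eq:claim}
    \liminf_{k\to\infty}\bigl(\|x^k-x^*\|+G(x^k)\bigr)=0.
\end{equation}
\end{theorem}

\begin{proof}
Since $F$ is lower semicontinuous, $F(x^*)\le F(x^0)$, and so $x^*\in\dom g$.
Suppose that \eqref{eq:claim} fails, say $\|x^k-x^*\|+G(x^k)\ge2\varepsilon>0$ for all $k\ge k_0$.
Take $D$ and $\delta$ from Lemma \ref{lem:armijo}, decreasing $\delta$ so that $\delta\le\varepsilon$, and let $B$ be the closed ball of radius $\delta$ about $x^*$.
By the lemma and Proposition \ref{prop:basic} (ii), if $k\ge k_0$ and $x^k\in B$, then
\begin{equation}\label{eq:inball}
    G(x^k)\ge\varepsilon,\qquad \|d^k\|\le D,\qquad\text{and every trial stepsize $t\le\delta$ passes the test.}
\end{equation}

\emph{The stepsizes tend to zero.}
As $x^*$ is an accumulation point and $\sum_kt_kG(x^k)<\infty$, there is an $m\ge k_0$ with
\[
    \|x^m-x^*\|+\frac{D}{\varepsilon}\sum_{j\ge m}t_jG(x^j)\le\delta.
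\]
If $x^m,\ldots,x^k\in B$, then \eqref{eq:inball} gives $\|x^{j+1}-x^j\|\le Dt_j\le(D/\varepsilon)t_jG(x^j)$ for $m\le j\le k$, so $x^{k+1}\in B$.
By induction, \eqref{eq:inball} holds for all $k\ge m$.
Since $t_kG(x^k)\to0$, we obtain $t_k\to0$.

\emph{Backtracking stops.}
For all large $k$, we have $t_k\le\beta\delta$.
A trial immediately preceding $t_k$ would be at most $t_k/\beta\le\delta$, and would have passed by \eqref{eq:inball}.
Hence the first trial is accepted for all large $k$.

\emph{The stepsizes become one.}
In Algorithm \ref{alg:nm}, accepting the first trial means $t_k=1$.
In Algorithm \ref{alg:pf}, it means $L_k=L_{k-1}/2$, so $L_k\to0$ and $t_k\ge\min\{1,\varepsilon/(2L_kD^2)\}=1$ for all large $k$.
This contradicts $t_k\to0$ and proves \eqref{eq:claim}.

Finally, for each $y\in\dom g$, \eqref{eq:gap} gives $g(x^k)+\ip{\nabla f(x^k)}{x^k-y}\le g(y)+G(x^k)$.
Take the lower limit along a subsequence realizing \eqref{eq:claim}.
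Since $g$ is closed, we get $g(x^*)+\ip{\nabla f(x^*)}{x^*-y}\le g(y)$, that is, $-\nabla f(x^*)\in\partial g(x^*)$.
\end{proof}

By Proposition \ref{prop:basic} (i), the iterates stay in the initial level set.
The next statement is therefore immediate.

\begin{corollary}\label{cor:gap}
If $\{x^k\}$ has an accumulation point, as it does when $\{x\mid F(x)\le F(x^0)\}$ is bounded, then that point is stationary and
\[
    \lim_{k\to\infty}\min_{0\le l\le k}G(x^l)=0.
\]
\end{corollary}

For Algorithm \ref{alg:nm}, Theorem \ref{thm:main} and Corollary \ref{cor:gap} give Theorem 3.1 and Corollary 3.1 of \citep{yagishita2025}.
For Algorithm \ref{alg:pf}, they give Theorem 3.2 of that paper, and show in addition that every accumulation point is stationary, whether or not the level set is bounded.

\subsection{Convergence result for the whole sequence of gaps}
The proof of the theorems of \citep{yagishita2025} is now complete.
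As a supplement, we show that the running minimum in Corollary \ref{cor:gap} can be dropped when the iterates are bounded.

\begin{corollary}\label{cor:full}
The gap $G(x^k)$ tends to zero along every convergent subsequence of $\{x^k\}$.
In particular, $G(x^k)\to0$ if $\{x^k\}$ is bounded.
\end{corollary}

\begin{proof}
By \eqref{eq:descent}, $\{F_k\}$ has a finite limit.
The sequence $\{F(x^k)\}$ has the same limit: the two coincide in Algorithm \ref{alg:pf}, and $0\le F_k-F(x^{k+1})\le(F_k-F_{k+1})/p$ in Algorithm \ref{alg:nm}.
The conjugate $g^*(u):=\sup_y\{\ip{u}{y}-g(y)\}$ is convex and, by supercoercivity, finite everywhere.
It is therefore continuous, and so
\[
    G(x)-F(x)=\ip{\nabla f(x)}{x}-f(x)+g^*(-\nabla f(x))
\]
is continuous on $\dom g$.
Consequently, $G(x^k)$ converges to one and the same limit along all subsequences tending to a given accumulation point.
By \eqref{eq:claim}, this limit is zero.
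If $\{x^k\}$ is bounded, every subsequence has a convergent subsequence, which gives the last assertion.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
One argument establishes subsequential convergence of both the nonmonotone and the parameter-free generalized conditional gradient method when the gradient is only continuous.
It never asks whether the estimates $L_k$ are bounded, and the only regularity of $\nabla f$ that it uses is continuity at the accumulation point under consideration.

The argument does not address convergence of the iterates themselves.
This can fail for the Frank--Wolfe method under several other stepsize rules \citep{bolte2024}, and the corresponding question for linesearch-based methods, raised in \citep{yagishita2025}, is not settled here.

\end{document}
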